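# Sharp High-Probability Bounds for Ridgeless Regression with Random Features and Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liu and Zhang bounded the squared distance from the last iterate of mini-batch SGD to the ridgeless random features estimator by a quantity of order $\gamma/b+1/(\gamma t)$. Their argument averages over the mini-batches, as does the optimal last-iterate bound found since. We determine the worst-case error of a single run, up to universal constants, as a function of the batch size $b$, step size $\gamma$, number of iterations $t$ and confidence level. Under interpolation, the error floor at polynomially small failure probability is $(\gamma/b)^2$, and it cannot be removed. With $N$ gradient evaluations, the best tuning has error $N^{-2/3}$ at confidence $1-1/N$. The earlier bound gives $N^{-1/2}$, and the rate in expectation is $N^{-1}$.

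## 1 Introduction

A ridgeless estimator is usually computed by running stochastic gradient descent (SGD) once and keeping the last iterate. For random features, the resulting error is the subject of Theorem 1 of Li et al. [2022]. For $t\le T$ and $\gamma\le \frac{n}{9T\log(n/\delta)}\wedge\frac1{8(1+\log T)}$, that theorem asserts a high-probability bound of order
$$
\frac{\gamma}{b}+\frac{\|f^*\|_K}{\gamma t}. \tag{1}
$$
Its proof concerns the squared $L^2(\mu)$ distance. The first term comes from Carratino et al. [2018] and is an expectation over the mini-batches. In the second term, $\|f^*\|_K$ has to be replaced by the squared norm of the ridgeless weights (Remark 2).

This leaves open how large the error of one run can be, and whether the floor $\gamma/b$ is the right one. We answer both questions.

**1) Stochastic gradient error at every confidence level.** We prove matching upper and lower bounds on the worst-case quantile of the error on the training inputs. They involve neither the dimension nor a condition number, and the step size need not shrink with the horizon.

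**2) Population error.** We extend the upper bound to $L^2(\mu)$ for any number of passes. Under interpolation, the one-pass high-probability rate improves from $n^{-1/2}$ to $n^{-2/3}$.

**3) A moment bound for the last iterate.** The main tool is a Lyapunov function that weights the spectrum of the covariance matrix, with a cutoff that moves in time.

## 2 Related Work

**Random features and SGD.** Random features are due to Rahimi and Recht [2007], and Rudi and Rosasco [2017] proved optimal rates for their ridge version. Multi-pass SGD was analyzed by Lin and Rosasco [2017], by Carratino et al. [2018] with random features, and by Zou et al. [2022] under interpolation. These SGD analyses average over the sampled indices.

**The last iterate in expectation.** Rates under interpolation were obtained by Berthier et al. [2020], Varre et al. [2021] and Attia et al. [2025]. Dereziński and Dong [2026] proved the optimal rate $O(1/t)$ for least squares, and Schliserman and Koren [2026] gave near-optimal rates for smooth convex losses. The theorem of Dereziński and Dong is the closest earlier result, and we use it in Lemma 1. By Markov's inequality it gives $1/(\gamma t\delta)$ at confidence $1-\delta$, which is uninformative for $\delta\le1/(\gamma t)$.

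**The last iterate with high probability.** Harvey et al. [2019] and Liu and Zhou [2024] treat gradient noise of a fixed scale. For constant steps, this approach leaves a floor of first order in the step size. The bounds of Durmus et al. [2021] for linear stochastic approximation depend on a stability margin, which here is the smallest covariance eigenvalue. We know of no earlier determination of the quantiles free of such a parameter.

## 3 Problem Setup

### 3.1 Ridgeless Regression with Random Features

Let $(\mathbf x_i,y_i)_{i=1}^n$ be i.i.d. with law $\mu$, and let $f^*$ be the regression function. Independently draw i.i.d. $\omega_1,\dots,\omega_M$, and set
$$\phi(\mathbf x)=M^{-1/2}\big(\psi(\mathbf x,\omega_1),\dots,\psi(\mathbf x,\omega_M)\big).$$
The associated kernel is $K(\mathbf x,\mathbf x')=\mathbb E\,\psi(\mathbf x,\omega)\psi(\mathbf x',\omega)$.

The ridgeless estimator is $\hat f_M=\langle\hat w,\phi\rangle$, where $\hat w$ is the least-squares solution of minimum norm. With residuals $\xi_i=y_i-\hat f_M(\mathbf x_i)$, define
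$$
\hat R=\|\hat w\|,\qquad \hat B=\max_i|\xi_i|,\qquad \hat\sigma^2=\frac1n\sum_i\xi_i^2\le\frac1n\sum_i y_i^2 .
$$
Interpolation means $\hat B=0$. It holds for all labels when the $n\times n$ Gram matrix of the features is invertible.

### 3.2 Stochastic Gradients

Starting from $w_0=0$, let
$$
w_{s+1}=w_s-\frac\gamma b\sum_{j=1}^b\big(\langle w_s,\phi(\mathbf x_{J_{s,j}})\rangle-y_{J_{s,j}}\big)\phi(\mathbf x_{J_{s,j}}),
$$
where the indices $J_{s,j}$ are independent and uniform on $\{1,\dots,n\}$. The output is $\hat f_{M,b,t}=\langle w_t,\phi\rangle$. We write $\|f\|_n^2=\frac1n\sum_i f(\mathbf x_i)^2$ and
$$
\eta=\gamma/b,\qquad \tau=\gamma t,\qquad L=\log(1/\delta).
$$
The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless a subscript is shown.

## 4 Main Results

**Assumption 1.** $|\psi|\le1$, $0<\gamma\le1$, $\tau\ge1$ and $0<\delta\le1/100$.

If $|\psi|\le\kappa$ instead, the results hold with $\gamma\kappa^2$ and $\kappa\hat R$ in place of $\gamma$ and $\hat R$.

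### 4.1 Stochastic Gradient Error

Let $Q_\delta(R,B)$ be the least $q$ such that
$$\mathbb P_J\big(\|\hat f_{M,b,t}-\hat f_M\|_n^2>q\big)\le\delta$$
for all $n$, $M$, training sets and realized features with $\hat R\le R$ and $\hat B\le B$. Put
$$
\Psi=\frac1\tau+\min\left\{\frac{\eta}{\tau\delta},\ \Big(\frac{\eta L}{\log 2\tau}\Big)^2,\ 1\right\}.
$$

**Theorem 1 (Worst-case quantile).** Under Assumption 1,
$$
Q_\delta(R,B)\asymp R^2\,\Psi+B^2\min\{\eta L+\eta^2L^2,\ \tau\}.
$$

The term $1/\tau$ is the error of full gradient descent. The rest of $\Psi$ is caused by rare examples, which move error from a slowly learned direction into a heavily weighted one. One such draw near the end of the run gives $\eta/(\tau\delta)$. At higher confidence, about $L/\log2\tau$ such draws must be allowed for, and each moves an amount of order $\eta R$.

**Corollary 1 (Interpolation).**

1. If $\hat B=0$, then with probability at least $1-\delta$, simultaneously for all $t\ge1/\gamma$,
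$$
\|\hat f_{M,b,t}-\hat f_M\|_n^2\lesssim \hat R^2\left[\frac1{\gamma t}+\Big(\frac\gamma b\Big)^2\Big(1+\frac{L}{\log 2\gamma t}\Big)^2\right].
$$
2. Fix $a>0$ and let $\delta=N^{-a}\le1/100$. Over all $(b,\gamma,t)$ satisfying Assumption 1 and $bt\le N$,
$$\inf Q_\delta(R,0)\asymp_a R^2N^{-\max\{1-a,\;2/3\}}.$$

**Remark 1.** The loss relative to the expected error is specific to the last iterate. Under interpolation, inequality (11) and convexity show that the average of $w_0,\dots,w_{t-1}$ has error at most $2\hat R^2(1+\eta L)/\tau$ with probability at least $1-\delta$.

### 4.2 Population Error

**Theorem 2.** Under Assumption 1, let $\ell=\log(n/\delta)$ and $\rho=1+\tau\ell/n$. With probability at least $1-\delta$ over the sample, features and mini-batches,
$$
\|\hat f_{M,b,t}-\hat f_M\|^2_{L^2(\mu)}\lesssim \hat R^2\Big(\Psi+\frac\ell n\Big)+\eta L\min\{\rho\hat\sigma^2,\hat B^2\}+\eta^2L^2\hat B^2. \tag{2}
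$$
Also, with probability at least $1-\delta$ over the sample and features,
$$
\mathbb E_J\|\hat f_{M,b,t}-\hat f_M\|^2_{L^2(\mu)}\lesssim\rho\Big(\frac{\gamma\hat\sigma^2}{b}+\frac{\hat R^2}{\gamma t}\Big). \tag{3}
$$

In the range considered by Li et al., $\rho\le2$ and $\ell/n\le1/\tau$. Thus (3) contains the corrected form of (1), without the condition $\gamma\lesssim1/\log T$. Inequality (2) controls a single run.

**Corollary 2 (One pass).** Let $n\ge100$ and suppose $\hat B=0$ almost surely. Each of the choices

- $b=1$, $\gamma=n^{-1/3}$, $t=n$,
- $b=\lceil n^{1/3}\rceil$, $\gamma=1$, $t=\lceil n^{2/3}\rceil$

takes time $O(nM)$ and gives $\|\hat f_{M,b,t}-\hat f_M\|^2_{L^2(\mu)}\lesssim\hat R^2n^{-2/3}$ with probability at least $1-1/n$.

At the same cost, the corollary of Li et al. gives the rate $n^{-1/2}$.

**Remark 2 ($\hat R$ cannot be replaced by $\|f^*\|_K$).** Take two inputs $\mathbf a,\mathbf a'$, where $\mathbf a$ has probability $1/(2n)$. Let $\psi(\mathbf a,\cdot)=1$ and $\psi(\mathbf a',\cdot)=\varepsilon$. Let $y$ be independent of the input and uniform on $[-1,1]$, so $f^*=0$.

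With probability at least $1/2$ the sample misses $\mathbf a$. Then $\hat f_M(\mathbf a)=\bar y/\varepsilon$, where $\bar y$ is the mean label, while $|\hat f_{M,b,t}(\mathbf a)|\le\tau\varepsilon$. As $\varepsilon\to0$, the squared population error diverges and is asymptotic to $\hat R^2/(2n)$. Hence (1) fails as printed, and a term of order $\hat R^2/n$ is needed in (2).

### 4.3 Moments of the Last Iterate

The main step toward both theorems is the following.

**Theorem 3.** Under Assumption 1, if $\hat B=0$, then for every $p\ge2$,
$$
\big(\mathbb E_J\|\hat f_{M,b,t}-\hat f_M\|_n^p\big)^{1/p}\lesssim\hat R\Big(\frac1{\sqrt\tau}+\frac{\eta p}{\log2\tau}\Big).
$$

## 5 Conclusion

We determined the worst-case quantiles of the stochastic gradient error in ridgeless regression and extended the upper bounds to the population norm. Under interpolation, the best tuning depends on the required confidence: $\gamma/b\asymp1$ in expectation, and $\gamma/b\asymp N^{-1/3}$ at failure probability $1/N$. We do not claim that the joint dependence of (2) on $\hat\sigma$, $\hat B$ and $n$ is optimal. The distance between $\hat f_M$ and the kernel interpolant is a separate question.

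## Appendix A: Proofs

### A.1 Preliminaries

Fix the training set and features. Let $(x,\xi)$ be uniform among the pairs $(\phi(\mathbf x_i),\xi_i)$, and let $(x_{s,j},\xi_{s,j})$ be the pairs drawn by the algorithm. Define
$$
H=\mathbb E\,xx^\top,\qquad P=I-\gamma H,\qquad \Sigma=\mathbb E\,\xi^2xx^\top,\qquad A_s=\eta\sum_{j=1}^b x_{s,j}x_{s,j}^\top .
$$
Then $\|x\|\le1$, $0\preceq A_s\preceq I$, $\mathbb E\,\xi x=0$, $\Sigma\preceq\hat B^2H$, $\operatorname{tr}\Sigma\le\hat\sigma^2$ and $\gamma\sum_{k\ge0}HP^{2k}\preceq I$. We write $\|u\|_G^2=u^\top Gu$ for vectors, and $\|X\|_p$ for the $L^p$ norm of a real random variable.

We use the standard bias and noise decomposition [Bach and Moulines, 2013]. It reads $w_t-\hat w=e_t+r_t$, where $e_0=-\hat w$, $r_0=0$ and
$$
e_{s+1}=(I-A_s)e_s,\qquad r_{s+1}=(I-A_s)r_s+\eta\sum_j\xi_{s,j}x_{s,j}.
$$
The vectors $e_s$ lie in the range of $H$. When estimating them, we may therefore assume $H\succ0$.

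Two known results are needed.

**Fact 1** [Dereziński and Dong, 2026, Theorem 3.1]. Let $W$ be a random symmetric matrix with $0\preceq W\preceq I$, and let $\Phi(S)=\mathbb E\,WSW$. For all symmetric $S$ and $k\ge0$, in operator norm,
$$\|\Phi^k(S)-\Phi^{k+1}(S)\|\le\frac{3\|S\|}{k+1}.$$

**Fact 2** [Pinelis, 1994, Theorem 4.1]. Let $d_i$ be martingale differences in a Hilbert space, with $\|d_i\|\le a$. For $p\ge2$,
$$
\Big\|\,\big\|\textstyle\sum_i d_i\big\|\,\Big\|_p\lesssim\sqrt p\,\Big\|\big(\textstyle\sum_i\mathbb E[\|d_i\|^2\mid\mathcal F_{i-1}]\big)^{1/2}\Big\|_p+pa .
$$

Take $W=I-A_0$ in Fact 1. The map $\Phi$ preserves the semidefinite order and is self-adjoint for the trace inner product. Since $\gamma H\preceq I-\Phi(I)$,
$$
\gamma\sum_{k\ge0}\Phi^k(H)\preceq I,\qquad \|\Phi^k(H)\|\le\frac3{\gamma(k+1)}. \tag{4}
$$

Suppose $u_0=0$ and $u_{s+1}=(I-A_s)u_s+\zeta_s$, where $\zeta_s$ is a centered function of batch $s$. Then $u_s$ is centered and independent of that batch. The cross terms vanish, and
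$$
\mathbb E\,u_tu_t^\top=\sum_{s<t}\Phi^{t-1-s}\big(\mathbb E\,\zeta_s\zeta_s^\top\big). \tag{5}
$$

**Lemma 1.** $\|P^te_0\|_H^2\le\hat R^2/\tau$ and $\mathbb E\|e_t-P^te_0\|_H^2\lesssim\eta\hat R^2/\tau$.

*Proof.* The first claim follows from $\lambda(1-\gamma\lambda)^{2t}\le1/\tau$ on $[0,1]$. For the second, apply (5) with $\zeta_s=-(A_s-\gamma H)P^se_0$:
$$
\mathbb E\|e_t-P^te_0\|_H^2\le\eta\gamma\sum_{s<t}\mathbb E\big[\langle x,P^se_0\rangle^2\,x^\top\Phi^{t-1-s}(H)x\big].
$$
By the second part of (4), the terms with $s<t/2$ sum to at most $6\eta\hat R^2/\tau$. By the first part, the others sum to at most $\eta\,\mathbb E\sup_{s\ge t/2}\langle x,P^se_0\rangle^2$. Since $P^s\to0$, telescoping gives
$$
\Big\|\sup_{s\ge t/2}|\langle x,P^se_0\rangle|\Big\|_2\le\sum_{s\ge t/2}\|\gamma HP^se_0\|_H\lesssim\frac{\hat R}{\sqrt\gamma}\sum_{s\ge t/2}(s+1)^{-3/2}\lesssim\frac{\hat R}{\sqrt\tau}.\qquad\square
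$$

### A.2 Proof of Theorem 3

We prove, for arbitrary labels, that
$$
\big\|\,\|e_t\|_H\big\|_p\lesssim\hat R\Big(\tau^{-1/2}+\frac{\eta p}{\log2\tau}\Big). \tag{6}
$$
Put $\theta=200\eta p$. It suffices to treat **Case I**, $\theta\le1$, and **Case II**, $\eta p\ge1$. In between, replace $p$ by $1/\eta\in(p,200p)$.

**Step 1: weights.** For $v\ge0$ let
$$
g(v)=e^{-v/2}+\frac\theta{2+v}\ \ \text{(Case I)},\qquad g(v)=\frac\theta{\theta+v}\ \ \text{(Case II)}.
$$
In both cases $g$ is decreasing, $g(v)\ge e^{-v/2}$ and $|g'|\le\beta g$. Here $\beta=1/2$ in Case I and $\beta=1/\theta\le1/2$ in Case II.

Let $\Lambda=-\log H\succeq0$. By functional calculus, define
$$
F_v=g(\max\{\Lambda,v\}),\qquad v_s=\log\big(1+\gamma(t-s)/8\big).
$$
We have $\|e_t\|_H\le\|F_{v_t}e_t\|$ and $\|F_{v_0}e_0\|\le g(v_0)\hat R$. Moreover $g(v_0)\lesssim\tau^{-1/2}+\eta p/\log2\tau$. So it is enough to show
$$
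\mathbb E\|F_{v_t}e_t\|^p\le e^{Cp}\|F_{v_0}e_0\|^p. \tag{7}
$$

Fix $s<t$ and condition on $e_s$, which we may assume is nonzero. Write
$$v=v_{s+1},\qquad \bar v=v_s,\qquad F=F_v/g(v)\preceq I,\qquad D=F^{-1}-F,$$
$$
u=\frac{Fe_s}{\|Fe_s\|},\qquad u'=\frac{Fe_{s+1}}{\|Fe_s\|}=u-FA_sF^{-1}u .
$$
For a draw $x$, set $\alpha=\langle x,Fu\rangle$ and $Z=|\langle x,Du\rangle|$. Let $h=\mathbb E\alpha^2=\|Fu\|_H^2$. Then $|\alpha|\le1$ and $|\langle x,F^{-1}u\rangle|\le|\alpha|+Z$. A subscript $j$ refers to the draw $x_{s,j}$.

**Step 2: an exponential moment of $Z$.** The matrix $D$ vanishes where $\Lambda\le v$. Where $\Lambda=v+z$ with $z>0$, its eigenvalue is
$$d(z)=\frac{g(v)}{g(v+z)}-\frac{g(v+z)}{g(v)}.$$
Since $|g'|\le g/2$, we have $d(z)\le e^{z/2}$. Also
$$d(z)\le\frac{2\big(g(v)-g(v+z)\big)}{g(v+z)}\le(1+z)\,m(v),$$
where
$$
m(v)=\frac{2(2+v)e^{-v/2}}{\theta}+\frac2{2+v}\ \ \text{(Case I)},\qquad m(v)=\frac2{\theta+v}\ \ \text{(Case II)}.
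$$
In Case I this uses $g(v+z)\ge\theta/(2+v+z)$. In both cases $m=m(v)\le5/\theta$.

Let $q(v)=\min\{m(v)^2,m(v)^{1/2}\}$. The bounds $d(z)^2\le(1+z)^2m^2$ and $d(z)^2\le e^{3z/4}((1+z)m)^{1/2}$ give
$$e^{-z}d(z)^2\lesssim q(v)e^{-z/5}.$$
In particular, $\mathbb EZ^2=\|Du\|_H^2\lesssim q(v)e^{-v}$.

For an integer $k\ge0$, split $Du$ according to whether $\Lambda\le v+k$ or $\Lambda>v+k$. The first part has Euclidean norm at most $(1+k)m$. Bounding the second part in $\|\cdot\|_H$ gives
$$
\mathbb E\big(Z-(1+k)m\big)_+^2\lesssim q(v)e^{-v}e^{-k/5}.
$$
On the event $(2+k)m<Z\le(3+k)m$ we have $Z\le(3+k)(Z-(1+k)m)$. Sum over these events and the event $Z\le2m$. Since $4\eta p=\theta/50\le1/(10m)$, we obtain
$$
\mathbb E\,Z^2e^{4\eta pZ}\lesssim q(v)e^{-v}\Big(1+\sum_{k\ge0}(3+k)^2e^{-k/10}\Big)\lesssim q(v)e^{-v}. \tag{8}
$$

**Step 3: one SGD update.** We claim that
$$
\mathbb E\|u'\|^p\le
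\begin{cases}
\exp\big(-\gamma ph/4+C\gamma p\,\theta q(v)e^{-v}\big)&\text{in Case I},\\[2pt]
\exp\big(-bh/3+C\gamma p\,q(v)e^{-v}\big)&\text{in Case II}.
\end{cases} \tag{9}
$$
In both cases we use $\|u'\|^p\le e^{p(\|u'\|-1)}$.

*Case I.* Write $u'=u-\sum_j\zeta_j$, where the vectors $\zeta_j=\eta\langle x_{s,j},F^{-1}u\rangle Fx_{s,j}$ are i.i.d. Since $F$ commutes with $H$, we have $\mathbb Eu'=Pu$. Also $\|u\|_H^2\ge h$. Hence
$$
\mathbb E\|u'\|\le\big(1-\gamma h+b\,\mathbb E\|\zeta_1\|^2\big)^{1/2}\le1-\frac{\gamma h}2+\frac b2\,\mathbb E\|\zeta_1\|^2 .
$$
Following Yurinsky [1995], expand $\|u'\|-\mathbb E\|u'\|$ into its Doob martingale differences $\Delta_j$. They satisfy $|\Delta_j|\le\|\zeta_j\|+\mathbb E\|\zeta_j\|$. Use $e^z\le1+z+z^2e^{|z|}/2$ and the convexity of $z^2e^z$ on $[0,\infty)$ to get
$$
\mathbb E[e^{p\Delta_j}\mid\zeta_1,\dots,\zeta_{j-1}]\le1+2p^2\,\mathbb E\|\zeta_1\|^2e^{2p\|\zeta_1\|}.
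$$
It follows that
$$
\mathbb E\|u'\|^p\le\exp\Big(-\frac{\gamma ph}2+3bp^2\,\mathbb E\|\zeta_1\|^2e^{2p\|\zeta_1\|}\Big).
$$
Since $\|\zeta_1\|\le2\eta\max\{|\alpha_1|,Z_1\}$, the last term in the exponent is at most
$$12\gamma p\cdot\eta p\,\big(e^{4\eta p}h+\mathbb EZ^2e^{4\eta pZ}\big).$$
Now (9) follows from (8) and $\eta p=\theta/200\le1/200$.

*Case II.* Let $A'$ be the part of $A_s$ contributed by the draws with $Z_j\le1$. Since $\|F\|\le1$ and $A'^2\preceq A'$,
$$
\|u-FA'F^{-1}u\|^2\le1-2\langle Fu,A'F^{-1}u\rangle+\|F^{-1}u\|_{A'}^2=1-\|Fu\|_{A'}^2+\|Du\|_{A'}^2 .
$$
Each remaining draw adds at most $\eta(1+Z_j)\le\eta(3Z_j-\alpha_j^2/2)$ to the norm. With $\sqrt{1+z}\le1+z/2$, this gives
$$
\|u'\|\le1+\eta\sum_j\Big(-\frac{\alpha_j^2}2+3\min\{Z_j,Z_j^2\}\Big).
$$
For $z,z'\ge0$ we have $e^{-z+z'}\le e^{-z}+z'e^{z'}$. Also $e^{-\eta p\alpha^2/2}\le1-\alpha^2/3$, because $\eta p\ge1$ and $|\alpha|\le1$. By independence,
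$$
\mathbb E\|u'\|^p\le\big(1-h/3+3\eta p\,\mathbb EZ^2e^{3\eta pZ}\big)^b .
$$
Again (9) follows from (8).

**Step 4: moving the cutoff.** We have $\bar v-v=\log(1+\gamma e^{-v}/8)$, so
$$\gamma e^{-v}/16\le\bar v-v\le\gamma e^{-v}/8.$$
Let $\Delta=\log(g(v)/g(\bar v))\le\beta(\bar v-v)$, and let $\Pi$ be the spectral projector onto $\Lambda<\bar v$. Jensen's inequality gives
$$
\frac{\|F_{\bar v}e_s\|^2}{\|F_ve_s\|^2}\ge\langle u,e^{-2\Delta\Pi}u\rangle\ge e^{-2\Delta\|\Pi u\|^2}.
$$
On the range of $\Pi$ we have $H\succeq e^{-\bar v}I$ and $F\succeq e^{-\Delta}I$. Therefore $\|\Pi u\|^2\le e^{\bar v+2\Delta}h\le2e^vh$, and
$$
\|F_ve_s\|^p\le e^{\beta\gamma ph/4}\,\|F_{\bar v}e_s\|^p. \tag{10}
$$

**Step 5: summation.** The exponent in (10) is $\gamma ph/8$ in Case I and $bh/800$ in Case II. In each case it is absorbed by the negative term in (9). Thus
$$
\mathbb E\big[\|F_{v_{s+1}}e_{s+1}\|^p\mid e_s\big]\le\|F_{v_s}e_s\|^p\exp\Big(Cp\min\{\theta,1\}\,q(v_{s+1})(v_s-v_{s+1})\Big).
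$$
Since $|m'|\le m$, the function $q$ changes by a bounded factor on intervals of length one. So the exponents sum to at most $Cp\min\{\theta,1\}\int_0^\infty q$.

In Case II, $\int_0^\infty q\le4/\theta$. In Case I,
$$q(v)\lesssim\theta^{-1/2}(2+v)^{1/2}e^{-v/4}+(2+v)^{-2},$$
so $\theta\int_0^\infty q\lesssim1$. This proves (7), and hence (6). $\square$

### A.3 The Residual Term

**Lemma 2.** Let $G\succeq0$ with $\operatorname{tr}G\le1$, and put $V_0^2=\gamma\sum_{k<t}\operatorname{tr}(\Sigma P^kGP^k)$. For $p\ge2$,
$$
\big\|\,\|r_t\|_G\big\|_p\lesssim\sqrt{\eta p}\,V_0+\eta p\hat B .
$$
Moreover $V_0\le\hat B$, and $\|r_t\|^2\le\tau\hat B^2$ on every run.

*Proof.* Let $a_0$ be any matrix or vector with $\|a_0\|_F\le1$. Define
$$a_{k+1}=(I-A_k)a_k,\qquad U^2=\gamma\sum_{k<t}\|H^{1/2}a_k\|_F^2.$$
The variables $Y_{k,j}=\|a_k^\top x_{k,j}\|^2$ lie in $[0,1]$, and their conditional means sum to $U^2/\eta$. Since $\|a_{k+1}\|_F^2\le\|a_k\|_F^2-\eta\sum_jY_{k,j}$, their own sum is at most $1/\eta$. Applying $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ conditionally gives $\mathbb E\exp(U^2/(2\eta)-1/\eta)\le1$. Hence
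$$
\mathbb P(U^2>2+2\eta z)\le e^{-z}\quad(z\ge0),\qquad \|U\|_p\lesssim\sqrt{1+\eta p}. \tag{11}
$$

Now take $a_0=G^{1/2}$. Reversing the order of the batches shows that $G^{1/2}r_t$ has the law of $\eta\sum_{k<t}\sum_j\xi_{k,j}a_k^\top x_{k,j}$. This is a sum of martingale differences of norm at most $\eta\hat B$. Their conditional variances sum to $\eta V^2$, where
$$V^2=\gamma\sum_{k<t}\|\Sigma^{1/2}a_k\|_F^2.$$
By Fact 2, it remains to show $\|V\|_p\lesssim V_0+\hat B\sqrt{\eta p}$.

If $\eta p\ge1$, this follows from $V\le\hat BU$ and (11). Suppose $\eta p<1$, and write
$$
a_k-P^ka_0=-\eta\sum_{s<k}\sum_jP^{k-1-s}(x_{s,j}x_{s,j}^\top-H)a_s .
$$
For each $s$, the map $a\mapsto(\sqrt\gamma\,H^{1/2}P^{k-1-s}a\,\mathbf 1_{k>s})_{k<t}$ is a contraction into the direct sum of Frobenius spaces. So
$$S=\big(\sqrt\gamma\,H^{1/2}(a_k-P^ka_0)\big)_{k<t}$$
is a sum of martingale differences of norm at most $\eta$, with conditional variances summing to at most $\eta U^2$. Fact 2 and (11) give $\big\|\,\|S\|\,\big\|_p\lesssim\sqrt{\eta p}$. Since $V\le V_0+\hat B\|S\|$, the moment bound follows.

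The inequality $V_0\le\hat B$ follows from $\Sigma\preceq\hat B^2H$ and $\gamma\sum_kHP^{2k}\preceq I$.

Finally, put $z_j=\langle r_s,x_{s,j}\rangle-\xi_{s,j}$. By Cauchy–Schwarz, $\|\eta\sum_jz_jx_{s,j}\|^2\le\eta\sum_jz_j^2$. Therefore
$$
\|r_{s+1}\|^2-\|r_s\|^2\le\eta\sum_j(-z_j^2-2z_j\xi_{s,j})\le\gamma\hat B^2.\qquad\square
$$

### A.4 Proof of Theorem 1

**Upper bound.** Take $p=\log(2/\delta)$ and use $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$. Up to a constant, each of
$$
R^2\Big(\frac1\tau+\frac\eta{\tau\delta}\Big),\qquad R^2\Big(\frac1\tau+\frac{\eta^2L^2}{\log^22\tau}\Big),\qquad R^2
$$
bounds $\|e_t\|_H^2$ with probability at least $1-\delta/2$. The first follows from Lemma 1 and Markov's inequality, the second from (6), and the third from $\|e_t\|\le R$. Choose the smallest. Lemma 2 with $G=H$ gives the required bound on $\|r_t\|_H^2$, also with probability at least $1-\delta/2$.

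**Lower bound.** For each term we give a training set on which the error has at least that order with probability greater than $\delta$. Each set is described by points $x\in\mathbb R^2$ of $\ell^1$ norm at most one, their labels and their rational frequencies. Such points are realized isometrically by
$$\psi(x,\omega)=\langle x,\omega\rangle,\qquad M=2,\qquad \omega_1=(1,1),\quad \omega_2=(1,-1).$$
Let $t_1=\lceil1/\gamma\rceil\le t$, so that $1\le\gamma t_1\le2$.

*(a) The term $R^2/\tau$.* Use the single point $x=((2\tau)^{-1/2},0)$ with label $R(2\tau)^{-1/2}$. The error is
$$\frac{R^2}{2\tau}\Big(1-\frac1{2t}\Big)^{2t}\ge\frac{R^2}{8\tau}.$$

*(b) The rest of $R^2\Psi$.* Call the last $t'$ steps the window, where $t_1\le t'\le t$, and put $\tau'=\gamma t'$. Use a rare point $(1/2,-1/2)$ with frequency
$$\pi_0=1/\lceil2\tau\rceil\in[1/(3\tau),\,1/(2\tau)],$$
and otherwise the point $(0,(4\tau')^{-1/2})$. Choose exact labels with $\hat w=(-R,0)$, so $e_0=(R,0)$.

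If batch $s$ contains $k_s$ rare draws, then $I-A_s$ has nonnegative entries. Its off-diagonal entries equal $\eta k_s/4$. Its diagonal entries are at least $1-\eta k_s/4$ and $1-\eta k_s/4-\gamma/(4\tau')$, respectively.

Suppose that $\eta\sum_sk_s\le2$ and that the window contains at least $k$ rare draws. Then $e_s$ has nonnegative coordinates, and its first coordinate stays at least $R/2$. The product of the second diagonal entries over the window is at least $1/4$. So the second coordinate of $e_t$ is at least $R\eta k/32$, and
$$
\|e_t\|_H^2\gtrsim R^2\eta^2k^2/\tau'. \tag{12}
$$
We will also use that any fixed collection of draws contains at most $1/\eta$ rare ones with probability at least $1/2$. This is Markov's inequality, since $bt\pi_0\le1/(2\eta)$.

First we show
$$
Q_\delta(R,B)\gtrsim R^2\min\{\eta^2,\ \eta/(\tau\delta)\}. \tag{13}
$$
If $\eta\tau<2$, this follows from (a). Otherwise take the least $t'$ with $\tau'\ge\max\{1,15\delta\eta\tau\}$. Then $t'\le t$, and $\tau'$ is at most twice this maximum. The expected number of rare draws in the window is $\nu=\tau'\pi_0/\eta\in[5\delta,1/2]$. With probability at least $\nu(1-\nu)/2>\delta$, there is exactly one in the window and there are at most $1/\eta$ before it. Now (12) gives (13).

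Next take $t'=t_1$ and $k=\lfloor\min\{1/\eta,\ L/(2\log3\tau)\}\rfloor$. If $k=0$, then $L\lesssim\log2\tau$, and (13) suffices. Otherwise require the first $k$ draws of the window to be rare, and at most $1/\eta$ of all other draws to be rare. This has probability at least $\pi_0^k/2\ge\sqrt\delta/2>\delta$. By (12),
$$Q_\delta(R,B)\gtrsim R^2\min\{1,\ (\eta L/\log2\tau)^2\}.$$
Together with (a), this proves $Q_\delta(R,B)\gtrsim R^2\Psi$.

*(c) The term $B^2\min\{\eta L,1\}$.* Use $x=(1/2,0)$ with labels $\pm B$ in equal proportions, so $\hat w=0$. The first coordinate of $w_t$ is a weighted sum of independent signs. At least $1/\eta$ of the weights, those from the last $t_1$ steps, are at least $3\eta B/8$.

Let $k=\lfloor\min\{1/\eta,L/4\}\rfloor\ge1$. From these terms form $k$ disjoint blocks, each of size at least $1/(2\eta k)$. By the Paley–Zygmund inequality and symmetry, each block sum is at least half its standard deviation with probability at least $3/32$. The remaining terms have nonnegative sum with probability at least $1/2$.

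Thus the coordinate is at least $cB\sqrt{\eta k}$ with probability at least $\frac12(3/32)^k>e^{-4k}\ge\delta$. The error is a quarter of its square.

*(d) The term $B^2\min\{\eta^2L^2,\tau\}$.* We may assume $\min\{\eta L/13,\sqrt\tau/2\}\ge200$, since otherwise (c) suffices. Let $1/\varepsilon$ be the integer part of this minimum. Use the following training set.

| Point | Label | Frequency |
|---|---|---|
| $(\varepsilon,0)$ | $B$ | $1/4$ |
| $(1/2,1/2)$ | $-B$ | $\varepsilon/4$ |
| $(1/2,-1/2)$ | $-B$ | $\varepsilon/4$ |
| $(0,1)$ | $0$ | $3/4-\varepsilon/2$ |

Here $\mathbb E\,yx=0$, so $\hat w=0$. Split the end of the run into a first window of $\lceil1/(\gamma\varepsilon^2)\rceil$ steps and a final window of $t_1$ steps. These fit because $2\varepsilon^{-2}+2\le\tau$.

By (4) and (5), the iterate before the windows has second moment matrix at most $\eta B^2I$. So its norm is at most $2B$ with probability at least $1/2$. The updates are nonexpansive, so on this event replacing that iterate by zero changes $w_t$ by at most $2B$. We now follow the run started from zero.

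With probability at least $e^{-2/(\varepsilon\eta)}$, the first window contains neither of the points $(1/2,\pm1/2)$. Given this, the fraction of its draws equal to $(\varepsilon,0)$ has mean at least $1/4$. The fraction is therefore at least $1/8$ with probability at least $1/7$. The window then ends at a point $(z,0)$ with
$$z\ge(1-e^{-1/8})B/\varepsilon\ge B/(9\varepsilon).$$

With probability at least $(\varepsilon/4)^{2/\eta}$, every draw in the final window is $(1/2,1/2)$. The second coordinate then has absolute value
$$\big(1-(1-\gamma/2)^{t_1}\big)(z/2+B)\ge B/(50\varepsilon).$$
After the correction of $2B$, it is still at least $B/(100\varepsilon)$. The error is thus at least $cB^2/\varepsilon^2$, with probability at least
$$\tfrac1{14}\,e^{-2/(\varepsilon\eta)}(\varepsilon/4)^{2/\eta}>e^{-13/(\varepsilon\eta)}\ge\delta.\qquad\square$$

### A.5 Proof of Theorem 2

Condition on the features, and let $G=\mathbb E_\mu\,\phi(\mathbf x)\phi(\mathbf x)^\top$. Then $\operatorname{tr}G\le1$. We compare $G$ with $H$ by the usual matrix Chernoff argument.

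For independent symmetric $X_i$, Tropp [2012, Lemma 3.4] gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{X_i}\Big).$$
Apply this to the constant matrix $nG/2$ and the matrices $-\phi(\mathbf x_i)\phi(\mathbf x_i)^\top$. Since $\log\mathbb Ee^{-\phi\phi^\top}\preceq\log(I-G/2)\preceq-G/2$, the matrix $Y=n(G/2-H)$ satisfies $\mathbb E\operatorname{tr}(e^Y-I)\le0$.

The matrix $Y$ has at most $n$ negative eigenvalues, because $H$ has rank at most $n$. Hence $\mathbb Ee^{\lambda_{\max}(Y)}\le n+1$. With probability at least $1-\delta/2$, therefore,
$$
G\preceq2H+\frac{C\ell}nI\preceq C\rho\,(H+I/\tau).
$$

Fix a sample on this event. Then $\|e_t\|_G^2\le2\|e_t\|_H^2+C\hat R^2\ell/n$. In Lemma 2, we have $V_0^2\lesssim\min\{\rho\hat\sigma^2,\hat B^2\}$. Apply that lemma and the bound on $\|e_t\|_H$ from A.4, each with failure probability $\delta/4$. This gives (2).

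On the same event, Lemma 1 gives $\mathbb E_J\|e_t\|_G^2\lesssim\rho\hat R^2/\tau$. By (4), (5) and $\Phi^k(I)\preceq I$,
$$
\mathbb E_J\|r_t\|_G^2=\eta\gamma\sum_{k<t}\operatorname{tr}\big(\Sigma\,\Phi^k(G)\big)\lesssim\rho\eta\hat\sigma^2 .
$$
This proves (3). $\square$

### A.6 Proofs of the Corollaries

*Corollary 1, part 1.* Apply (6) at time $t$ with $p=\log(2t^2/\delta)$, and take a union bound over $t$. Since $t\le\tau/\eta$, we have $p\lesssim L+\log2\tau+\log(1/\eta)$. If $\eta\ge1/(2\tau)$, then $\log(1/\eta)\le\log2\tau$. Otherwise $\eta\log(1/\eta)\le\sqrt\eta\le\tau^{-1/2}$. The bound follows in both cases.

*Corollary 1, part 2.* If $bt\le N$, then $\tau\le\eta N\le N$. So
$$
\Psi\gtrsim_a\frac1{\eta N}+\min\{N^{a-1},\eta^2\}\gtrsim\min\{N^{a-1},N^{-2/3}\}.
$$
With $b=1$ and $t=N$, the choice $\gamma=1$ gives $\Psi\lesssim N^{a-1}$. The choice $\gamma=N^{-1/3}$ gives $\Psi\lesssim_aN^{-2/3}$. Apply Theorem 1.

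*Corollary 2.* Both choices have $\eta\asymp n^{-1/3}$, $\tau\asymp n^{2/3}$ and $bt\asymp n$. Apply (2) with $\delta=1/n$. $\square$
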